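# Minimax regret of multi-armed quantum bandits with rank-one measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner receives copies of an unknown $d$-dimensional quantum state one at a time. It tests each copy against a pure state of its choice and sees only whether the test passed. We determine the minimax regret of this problem up to absolute constants. Over $T$ rounds and all states whose largest eigenvalue is at least $1-\eta$, it is of order
$$\min\{T,\ d\sqrt{\eta T}\}+d^2\log(1+T/d^2).$$
For pure states this closes the gap between the known bounds $\Omega(d\log(T/d))$ and $O(d^3\log^2T)$. For unrestricted mixed states and $T\ge d^2$ it gives $\Theta(d\sqrt T)$. One efficient learner attains the rate for every $\eta$ without knowing it. With a different step-size schedule, it also handles adversarially changing states. The main tool is an unbiased estimator of the state whose second moment, in the log-determinant geometry, is only $O(d)$ times the probability of a failed test.

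## 1 Introduction

Learning a quantum state requires measuring it, and a measurement usually damages the copy being measured. Standard tomography counts every measured copy as lost. A copy that passes a test against a nearly correct guess, however, is barely changed. It is therefore natural to charge the learner only for failed tests. This is the multi-armed quantum bandit of Lumbreras, Haapasalo and Tomamichel (2022), with all rank-one projectors as actions.

**Motivation.** The noise in this bandit depends on the quality of the action. For a pure state, the outcome becomes deterministic as the guess approaches the truth. This permits polylogarithmic regret (Lumbreras, Terekhov and Tomamichel, 2026; Lumbreras and Tomamichel, 2026), whereas mixed states force regret of order $\sqrt T$. These results leave the power of the logarithm undetermined, as well as the power of the dimension in both regimes. The polylogarithmic guarantees also assume a source that is exactly pure and never changes.

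**Important Question.** The problem left open is the following.

> *What is the optimal regret as a function of the dimension, the horizon and the distance of the source from a pure state?*

### 1.1 Key Contributions

Write $\Lambda=\log(1+T/d^2)$.

- **Pure states.** The minimax regret is $\Theta(d^2\Lambda)$ for all $d\ge2$ and $T\ge1$. The learner does not need to know $T$.
- **Every noise level.** For states with largest eigenvalue at least $1-\eta$, the minimax regret is $\Theta(\min\{T,d\sqrt{\eta T}\}+d^2\Lambda)$ (Corollary 1). No spectral gap is assumed, and the learner is not given $\eta$.
- **Changing states.** If the best fixed test fails $L$ times in expectation, regret $O(d\sqrt{L\Lambda}+d^2\Lambda)$ is achievable against an adaptive source (Theorem 2). The logarithm under the square root cannot be removed in general (Remark 1).

### 1.2 Preview of Technical Novelty

*Variance-matched probing.* A density matrix has $d^2$ entries, and estimating them all from one dense random test costs a factor $d^2$ in second moment. We estimate different entries with different tests. Each off-diagonal estimate is triggered by an outcome whose probability can be charged to the learner's loss. The factor drops to $d$, and the estimator stays bounded without forced exploration (Lemma 1).

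*A comparator adapted to the state.* A direct log-determinant analysis puts a logarithm in the $\sqrt T$ term. For a fixed state we compare the learner with the nearly optimal density matrix of largest determinant (Lemma 3). The potential then stays high only in rounds that already have large regret. This removes the logarithm for every spectrum.

*Information per test.* A binary test supplies Fisher information of trace at most $4$, which must be shared among $2(d-1)$ real parameters. With a noisy source, the trace is also bounded by a multiple of the test's regret. One inequality built on these facts yields all our lower bounds (Lemma 4).

### 1.3 Related Works

**Quantum bandits.** Lumbreras, Haapasalo and Tomamichel (2022) prove an $\Omega(\sqrt T)$ lower bound for mixed states. They obtain $\tilde O(d^2\sqrt T)$ by reduction to linear bandits. Lumbreras and Tomamichel (2024) obtain polylogarithmic regret for linear bandits on a sphere with vanishing sub-Gaussian noise. Lumbreras, Terekhov and Tomamichel (2026) treat pure qubits, which form a sphere, and Lumbreras and Tomamichel (2026) reach general dimension. A related transition from logarithmic to square-root regret is studied for quantum control in arXiv:2612.36079. Bandits with coherent access to a reward oracle (Liu, Li and Lui, 2026) are a different model.

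**Quadratic rewards.** The closest algorithm is that of Kotłowski and Neu (2019) for bandit principal component analysis, where the value of the quadratic form is observed exactly. We take from them the log-determinant regularizer and the idea of probing with randomly signed combinations of eigenvectors. Blanchard, Ostrovskii and Saha (2026) obtain minimax rates in that model, also treating eigenspaces of different magnitude differently. Lattimore and Hao (2021) and Huang et al. (2021) obtain $\tilde O(d\sqrt T)$ regret for rank-one quadratic rewards with noise of constant size.

**Analytical tools.** Small-loss bounds from logarithmic barriers appear in Foster et al. (2016). Tuning a step size by the observed loss follows Auer, Cesa-Bianchi and Gentile (2002). Absorbing part of a bound into the regret is the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2021). Our lower bound uses a van Trees argument (Gill and Levit, 1995), a trace bound in the spirit of Gill and Massar (2000), and the trade-off between information and regret of Rusmevichientong and Tsitsiklis (2010). We prove the versions that we need.

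## 2 Preliminaries

**Quantum states.** A state is a density matrix, that is, a positive semidefinite matrix on $\mathbb C^d$ with trace one. It is *pure* if it equals $\psi\psi^*$ for a unit vector $\psi$. Throughout, $d\ge2$. For Hermitian matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|A\|_F^2=\langle A,A\rangle$. Logarithms are natural, and $\log_+x=\log\max\{1,x\}$.

**Interaction.** In round $t=1,\dots,T$, the source prepares a state $\rho_t$ and the learner chooses a unit vector $a_t\in\mathbb C^d$. The learner performs the measurement $\{a_ta_t^*,\,I-a_ta_t^*\}$ and observes
$$Y_t\sim\operatorname{Bernoulli}(a_t^*\rho_ta_t).$$
We call $Y_t=0$ a *failure*, and write $M_t$ for the number of failures before round $t$.

The source may choose $\rho_t$ as a randomized function of earlier rounds. It does not see the learner's coins for the current round. We write $\mathbb E_t$ for expectation given the earlier rounds and $\rho_t$.

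**Regret.** Define
$$N=\mathbb E M_{T+1},\qquad L=\min_{\|u\|=1}\mathbb E\sum_{t=1}^T(1-u^*\rho_tu),\qquad R=N-L .$$
A source is *fixed* if $\rho_t=\rho$ for all $t$. Its *noise level* is $\eta(\rho)=1-\lambda_{\max}(\rho)$, and then $L=\eta(\rho)T$. For a pure state, $R$ is the expected cumulative infidelity $\mathbb E\sum_t(1-|a_t^*\psi|^2)$. The minimax regret is
$$R^\star(d,T,\eta)=\inf_{\text{learners}}\ \sup_{\rho:\ \eta(\rho)\le\eta}R .$$

**The learner.** Let $\mathcal W$ be the set of positive definite states. The potential is
$$\Phi(W)=-\log\det(dW),\qquad W\in\mathcal W .$$
By the AM–GM inequality, $\Phi\ge\Phi(I/d)=0$.

> **Algorithm 1: Log-determinant learner**
>
> Set $A_1=0$ and $\beta_1=520d$. In round $t$:
> 1. Compute $W_t=\arg\min_{W\in\mathcal W}\{\langle A_t,W\rangle+\beta_t\Phi(W)\}$.
> 2. Run Algorithm 2 (Section 4.1) on $W_t$. It performs one test and returns a Hermitian matrix $B_t$.
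> 3. Set $A_{t+1}=A_t+W_t^{-1/2}B_tW_t^{-1/2}$ and $\beta_{t+1}=\beta_t+\delta_t$.

We use three schedules for the increments:
$$\text{(S0)}\ \ \delta_t=0,\qquad \text{(S1)}\ \ \delta_t=\frac{\sqrt{1+M_t}}{t^{3/4}T^{1/4}},\qquad \text{(S2)}\ \ \delta_t=\frac{\sqrt{M_{t+1}}-\sqrt{M_t}}{\sqrt{1+\Lambda}} .$$
Each satisfies $0\le\delta_t\le1$. For (S1) this follows from $1+M_t\le t$.

The first-order condition in step 1 gives
$$W_t=\beta_t(A_t+\nu_tI)^{-1},\tag{1}$$
where $\nu_t$ is the unique real number for which this matrix lies in $\mathcal W$. A round thus needs one eigendecomposition and one scalar root computation.

## 3 Regret bounds for quantum bandits

Below, $C$ is an absolute constant.

**Theorem 1 (Fixed source).** *Algorithm 1 has the following guarantees.*

*(a) With schedule (S0), for every pure state and every $T\ge1$,*
$$R\le695\,d^2\Lambda .$$

*(b) With schedule (S1), for every state $\rho$,*
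$$R\le C\big(d\sqrt{\eta(\rho)T}+d^2\Lambda\big).$$

**Theorem 2 (Arbitrary source).** *With schedule (S2), against every source,*
$$R\le C\big(d\sqrt{L\Lambda}+d^2\Lambda\big).$$

**Theorem 3 (Lower bounds).** *Fix any learner, $d\ge2$ and $T\ge1$.*

*(a) For some pure state,*
$$R\ge(d-1)^2\log\Big(1+\frac{T}{2d^2}\Big)\ge\frac{d^2\Lambda}{8}.$$

*(b) For every $\eta\in[0,1]$, some fixed state with $\eta(\rho)\le\eta$ has*
$$R\ge\tfrac1{32}\min\{T,\ d\sqrt{\eta T}\}.$$

*(c) For every $L_0\in(0,T)$, some deterministic sequence of states with $L\le L_0$ has*
$$R\ge\frac d8\sqrt{L_0\log(T/L_0)}-\frac{d^2}{4}.$$

Theorems 1 and 2 are proved in Appendix C, and Theorem 3 in Appendix E. Since $R\le T$ always holds, Theorems 1(b), 3(a) and 3(b) determine the minimax rate.

**Corollary 1 (Minimax regret).** *Uniformly over $d\ge2$, $T\ge1$ and $\eta\in[0,1]$,*
$$R^\star(d,T,\eta)=\Theta\Big(\min\{T,\ d\sqrt{\eta T}\}+d^2\log(1+T/d^2)\Big).$$

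**Remark 1 (Tightness for changing states).** Suppose that $T\ge2d^2$ and $L_0\le d^2(T/d^2)^{1-\epsilon}$ for a fixed $\epsilon>0$. Then $\log(T/L_0)\ge\epsilon\Lambda/2$, and Theorem 3(a) absorbs the term $-d^2/4$ in Theorem 3(c). Over sources with $L\le L_0$, Theorem 2 is therefore optimal up to a factor depending only on $\epsilon$. For larger $L_0\le T$, Theorem 3(b) with $\eta=L_0/T$ shows that it is within $O(\sqrt\Lambda)$ of optimal.

**Comparison with earlier bounds.** The table assumes $T\ge d^2$. The earlier bounds are from the quantum bandit papers of Section 1.3.

| Source | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| Pure qubit | $\Omega(\log T)$ | $O(\log^2T)$ | $\Theta(\log T)$ |
| Pure state | $\Omega(d\log(T/d))$ | $O(d^3\log^2T)$ | $\Theta(d^2\Lambda)$ |
| Any fixed state | $\Omega(\sqrt T)$ | $\tilde O(d^2\sqrt T)$ | $\Theta(d\sqrt T)$ |

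The analysis of Kotłowski and Neu (2019) appears to adapt to binary outcomes. Their dense sampler would then give $O(d^{3/2}\sqrt{L\log T}+d^3\log T)$, and their sparse sampler would give $O(d\sqrt{T\log T})$. Theorem 2 improves the first bound by polynomial factors in $d$. Theorem 1(b) removes the logarithm from the second for fixed states.

## 4 A variance perspective of quantum exploration

### 4.1 Variance-matched probing

Fix $W\in\mathcal W$ with eigenvalues $\mu_1\ge\dots\ge\mu_d>0$. Choose an orthonormal eigenbasis $e_1,\dots,e_d$ by any fixed rule. All matrix entries in this subsection refer to that basis. Let $k\ge1$ be the number of eigenvalues that are at least $1/d$.

We split the vector $\mu$ into nonnegative weight vectors $w^c$, one for each probe type $c$. Unlisted weights are zero.

| Type $c$ | Weights |
|---|---|
| Row $i$, for $1\le i\le k$ | $w^c_i=\mu_i/4$, and $w^c_j=\mu_i\mu_j/4$ for $j>i$ |
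| Block | $w^c_j=\mu_j/4$ for $j>k$ |
| Diagonal $j$, for $1\le j\le d$ | $w^c_j=p_j$ |

Here $p_j$ is chosen so that $\sum_cw^c_j=\mu_j$. The row and block types put total weight at most $\mu_j/4+\sum_i\mu_i\mu_j/4=\mu_j/2$ on coordinate $j$. Hence $p_j\ge\mu_j/2$. The numbers $|w^c|=\sum_jw^c_j$ form a probability distribution over types.

> **Algorithm 2: Probe at $W$**
>
> 1. Draw a type $c$ with probability $|w^c|$. Independently draw $s_1,\dots,s_d$, i.i.d. and uniform on the fourth roots of unity.
> 2. Test $a=\sum_j\sqrt{w^c_j/|w^c|}\;s_je_j$ and observe $Y$.
> 3. Return the Hermitian matrix $B$ with the following entries, all others being zero.
>    - Row $i$: $B_{ij}=\overline{B_{ji}}=4\mu_i^{-1/2}(\mathbf 1\{i=1\}-Y)\,s_i\bar s_j$ for $j>i$.
>    - Block: $B_{ij}=-4Ys_i\bar s_j$ for distinct $i,j>k$.
>    - Diagonal $j$: $B_{jj}=\mu_j(1-Y)/p_j$.

The first row is updated only after a failure. The other rows and the block are updated only after a pass. When the learner is doing well, both kinds of event are rare.

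**Lemma 1 (Second moment proportional to loss).** *Let the measured state be $\rho$, and put $\ell=1-\langle\rho,W\rangle$. Then*
$$\mathbb E[1-Y]=\ell,\qquad \mathbb EB=W^{1/2}(I-\rho)W^{1/2},$$
$$\|B\|_F^2\le32d^2,\qquad \mathbb E\|B\|_F^2\le65\,d\,\ell .$$

### 4.2 Reducing regret to potential and variance

Define $F(A,\beta)=\min_{W\in\mathcal W}\{\langle A,W\rangle+\beta\Phi(W)\}$.

**Lemma 2 (One-step inequality).** *Let $A$ be Hermitian, let $\beta\ge14d$, and let $W$ attain $F(A,\beta)$. For every Hermitian $B$ with $\|B\|_F\le6d$ and every $\delta\in[0,1]$,*
$$F(A+W^{-1/2}BW^{-1/2},\,\beta+\delta)\ \ge\ F(A,\beta)+\operatorname{tr}B+\delta(\Phi(W)-1)-\frac{2\|B\|_F^2}{\beta}.$$

Write $\ell_t=1-\langle\rho_t,W_t\rangle$ for the conditional probability of failure in round $t$.

**Proposition 1 (General regret bound).** *For each of the three schedules, every source and every deterministic $U\in\mathcal W$,*
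$$N\le\mathbb E\sum_{t=1}^T(1-\langle\rho_t,U\rangle)+520d\,\Phi(U)+\mathsf P+\mathsf V,$$
*where the cumulative potential $\mathsf P$ and the cumulative variance $\mathsf V$ are*
$$\mathsf P=\mathbb E\sum_{t=1}^T\delta_t\big(1+\Phi(U)-\Phi(W_t)\big),\qquad \mathsf V=130d\ \mathbb E\sum_{t=1}^T\frac{\ell_t}{\beta_t}.$$

For a fixed state $\rho$, let $r(W)=\lambda_{\max}(\rho)-\langle\rho,W\rangle\in[0,1]$. The next lemma supplies a comparator for which $\mathsf P$ is small.

**Lemma 3 (Comparator of largest determinant).** *For every state $\rho$ and every $\gamma>0$, there is $U\in\mathcal W$ with $r(U)\le\gamma$ such that*
$$\Phi(U)-\Phi(W)\le d\log_+\big(r(W)/\gamma\big)\qquad\text{for all }W\in\mathcal W .$$

### 4.3 Bounding information by regret

For the lower bounds, draw $\psi$ uniformly from the unit sphere of $\mathbb C^d$. Given numbers $\eta_t\in[0,1/4]$, let
$$\rho_t=(1-\eta_t)\psi\psi^*+\frac{\eta_t}{d-1}(I-\psi\psi^*).\tag{2}$$
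The spectral gap is $g_t=1-\eta_td/(d-1)\ge1/2$. Thus $\psi$ is the best test in every round, and $L=\sum_t\eta_t$. Averaged over $\psi$, the regret in round $t$ is
$$\bar r_t=g_t\,\mathbb E\big[1-|a_t^*\psi|^2\big].$$

**Lemma 4 (Information inequality).** *For every learner and every $t$,*
$$\bar r_t\ \ge\ \frac{g_t(d-1)^2}{2d^2+K_t},\qquad K_t=\sum_{s<t}\min\{1,\ \bar r_s/\eta_s\},$$
*where the minimum is read as $1$ when $\eta_s=0$.*

Proposition 1 is proved in Appendix B, Lemmas 1–3 in Appendix D, and Lemma 4 in Appendix E.

## 5 Discussions

We close with one consequence and the limits of the results.

- **Tomography.** For a pure state, the probe from a uniformly random round has expected infidelity $O(d^2\Lambda/T)$ by Theorem 1(a). By Lemma 4, no pure-state estimate formed from $T$ such tests has worst-case expected infidelity below $(d-1)^2/(2d^2+T)$. Keeping the regret optimal therefore costs at most a logarithmic factor in final accuracy.
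- **Remaining gaps.** Our bounds are in expectation, and the constants are not optimized. Schedules (S1) and (S2) use the horizon. For changing states with $L$ close to $T$, a gap of at most $O(\sqrt\Lambda)$ remains.
- **Richer measurements.** The factor $d^2$ in the lower bound relies on each test having two outcomes. We do not determine the optimal regret when the learner sees the outcome of a full basis measurement.

## References

- P. Auer, N. Cesa-Bianchi and C. Gentile (2002). Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences* 64.
- M. Blanchard, D. Ostrovskii and A. Saha (2026). Bandit PCA with minimax optimal regret. arXiv:2607.10936.
- *Decoherence turns logarithmic regret into square-root regret in online quantum control* (2026). arXiv:2612.36079.
- D. Foster, Z. Li, T. Lykouris, K. Sridharan and É. Tardos (2016). Learning in games: robustness of fast convergence. *NeurIPS*.
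- R. Gill and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- R. Gill and S. Massar (2000). State estimation for large ensembles. *Physical Review A* 61.
- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang (2021). Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*.
- W. Kotłowski and G. Neu (2019). Bandit principal component analysis. *COLT*.
- T. Lattimore and B. Hao (2021). Bandit phase retrieval. *NeurIPS*.
- M. Liu, Z. Li and J. C. S. Lui (2026). Regret bounds for quantum linear bandits. arXiv:2611.15237.
- J. Lumbreras, E. Haapasalo and M. Tomamichel (2022). Multi-armed quantum bandits: exploration versus exploitation when learning properties of quantum states. *Quantum* 6, 749.
- J. Lumbreras, M. Terekhov and M. Tomamichel (2026). Learning pure quantum states almost without regret. *npj Quantum Information* 12, 171.
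- J. Lumbreras and M. Tomamichel (2024). Linear bandits with polylogarithmic minimax regret. *COLT*.
- J. Lumbreras and M. Tomamichel (2026). Learning pure quantum states in any dimension (almost) without regret. arXiv:2605.09019.
- P. Rusmevichientong and J. Tsitsiklis (2010). Linearly parameterized bandits. *Mathematics of Operations Research* 35.
- C.-Y. Wei and H. Luo (2018). More adaptive algorithms for adversarial bandits. *COLT*.
- J. Zimmert and Y. Seldin (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR* 22.

## Appendix A Notations

| Symbol | Meaning |
|---|---|
| $\Lambda$ | $\log(1+T/d^2)$ |
| $M_t$ | Number of failures before round $t$ |
| $N$, $L$ | Expected failures of the learner and of the best fixed test |
| $R$ | Regret $N-L$ |
| $\Phi(W)$ | Potential $-\log\det(dW)$ |
| $\beta_t$, $\delta_t$ | Weight of the potential and its increment |
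| $\ell_t$ | Conditional failure probability $1-\langle\rho_t,W_t\rangle$ |
| $r(W)$ | One-round regret of probing at $W$ under a fixed state |
| $\bar r_t$ | One-round regret under source (2), averaged over $\psi$ |

## Appendix B Regret decomposition

**Proof of Proposition 1.** The learner's types, phases and outcomes have finitely many possible histories. Hence $A_t,W_t,B_t,\beta_t$ take finitely many values, and all expectations below exist.

Put $F_t=F(A_t,\beta_t)$, so that $F_1=0$. By Lemma 1, $\|B_t\|_F\le6d$. Lemma 2 therefore applies in every round, and summing it gives
$$\sum_t\operatorname{tr}B_t\le F_{T+1}+\sum_t\delta_t(1-\Phi(W_t))+2\sum_t\frac{\|B_t\|_F^2}{\beta_t}.$$
Evaluating the objective of $F_{T+1}$ at $U$ gives
$$F_{T+1}\le\sum_t\langle W_t^{-1/2}B_tW_t^{-1/2},U\rangle+\Big(\beta_1+\sum_t\delta_t\Big)\Phi(U).$$

Both $W_t$ and $\beta_t$ are determined before round $t$. Lemma 1 yields
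$$\mathbb E_t\operatorname{tr}B_t=\ell_t=\mathbb E_t[1-Y_t],$$
$$\mathbb E_t\big[W_t^{-1/2}B_tW_t^{-1/2}\big]=I-\rho_t,\qquad \mathbb E_t\|B_t\|_F^2\le65d\,\ell_t .$$
Substitute the second inequality into the first and take expectations. ∎

## Appendix C Proofs of the upper bounds

If $T<d^2$, concavity of the logarithm gives $R\le T\le d^2\Lambda/\log2$. In proving Theorems 1(b) and 2 we may therefore assume $T\ge d^2$, so that $\Lambda\ge\log2$.

### C.1 Proofs of Theorem 1(a) and Theorem 2

Let $u$ attain the minimum in the definition of $L$. Put
$$\gamma=\frac{d^2}{T+d^2},\qquad U=(1-\gamma)uu^*+\frac\gamma dI .$$
Since $dU\succeq\gamma I$, we have $\Phi(U)\le d\log(1/\gamma)=d\Lambda$. The inequality $y/(1+y)\le\log(1+y)$ at $y=T/d^2$ gives $\gamma T\le d^2\Lambda$. Also $1-\langle\rho_t,U\rangle\le1-u^*\rho_tu+\gamma$. Proposition 1 becomes
$$N\le L+521d^2\Lambda+\mathsf P+\mathsf V.\tag{3}$$

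*Theorem 1(a).* Here $L=0$, $\mathsf P=0$ and $\mathsf V=N/4$. Thus $R=N\le\frac43\cdot521d^2\Lambda\le695d^2\Lambda$. ∎

*Theorem 2.* Write $\bar\Lambda=1+\Lambda$. Under (S2), $\sum_t\delta_t=\sqrt{M_{T+1}/\bar\Lambda}$. Since $\Phi(W_t)\ge0$ and $1+\Phi(U)\le d\bar\Lambda$, Jensen's inequality gives $\mathsf P\le d\sqrt{\bar\Lambda N}$.

Next, $\beta_t=520d+\sqrt{M_t/\bar\Lambda}\ge\sqrt{(1+M_t)/\bar\Lambda}$. Therefore
$$\mathbb E\sum_t\frac{\ell_t}{\beta_t}=\mathbb E\sum_t\frac{1-Y_t}{\beta_t}\le\sqrt{\bar\Lambda}\ \mathbb E\sum_{m=1}^{M_{T+1}}\frac1{\sqrt m}\le2\sqrt{\bar\Lambda N}.$$
By (3), $R\le521d^2\Lambda+261d\sqrt{\bar\Lambda N}$.

We may assume $R\ge0$. Then $\sqrt N\le\sqrt L+\sqrt R$, and $261d\sqrt{\bar\Lambda R}\le R/2+261^2d^2\bar\Lambda/2$. It follows that
$$R\le522\,d\sqrt{\bar\Lambda L}+(261^2+1042)\,d^2\bar\Lambda .$$
Finally, $\bar\Lambda\le3\Lambda$ because $\Lambda\ge\log 2$. ∎

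### C.2 Proof of Theorem 1(b)

Write $\eta=\eta(\rho)$ and $r_t=r(W_t)$. Then $\ell_t=\eta+r_t$, $R=\mathbb E\sum_tr_t$ and $N=\eta T+R$. Define the deterministic numbers
$$b=d+\sqrt N,\qquad \gamma=4db/T,$$
and take $U$ from Lemma 3. Applying that lemma at $W=I/d$ gives $\Phi(U)\le d\log_+(1/\gamma)\le d\Lambda$. Since $1-\langle\rho,U\rangle\le\eta+\gamma$, Proposition 1 gives
$$R\le4db+520d^2\Lambda+\mathsf P+\mathsf V.\tag{4}$$

**Bounding the cumulative potential.** For $x\ge0$ we have both $\log_+x\le x$ and $\log_+x\le2x^{1/4}$. Hence
$$\log_+\frac{r_t}{\gamma}\le\log_+\frac{r_t}{4d\delta_t}+\log_+\frac{T\delta_t}{b}\le\frac{r_t}{4d\delta_t}+2\Big(\frac{T\delta_t}{b}\Big)^{1/4}.$$
By Lemma 3,
$$\mathsf P\le\sum_t\mathbb E\delta_t+\frac R4+2d\Big(\frac Tb\Big)^{1/4}\sum_t\mathbb E\delta_t^{5/4}.$$
Since $\mathbb E[1+M_t]\le1+N\le b^2$, Jensen's inequality gives
$$\sum_t\mathbb E\delta_t\le bT^{-1/4}\sum_tt^{-3/4}\le4b,$$
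$$\sum_t\mathbb E\delta_t^{5/4}\le b^{5/4}T^{-5/16}\sum_tt^{-15/16}\le16\,b^{5/4}T^{-1/4}.$$
Using $d\ge2$, we obtain
$$\mathsf P\le R/4+34db.\tag{5}$$

**Bounding the cumulative variance.** Since $\beta_t\ge520d$,
$$\mathsf V\le\frac R4+130d\,\eta\sum_t\mathbb E\frac1{\beta_t}.$$
The last term vanishes if $\eta=0$, so suppose $\eta>0$.

Each round fails with conditional probability at least $\eta$. Thus $M_s$ stochastically dominates a variable $X\sim\operatorname{Binomial}(s-1,\eta)$, and
$$\mathbb E\frac1{1+M_s}\le\mathbb E\frac1{1+X}=\frac{1-(1-\eta)^s}{s\eta}\le\frac1{s\eta}.$$
By Jensen's inequality, $\mathbb E(1+M_s)^{-1/2}\le(s\eta)^{-1/2}$.

Let $m=\lceil t/2\rceil$. Because $\beta_1\ge\delta_t$ and $M_s$ is nondecreasing,
$$\beta_t\ge\sum_{s=m}^t\delta_s\ge\frac12\Big(\frac tT\Big)^{1/4}\sqrt{1+M_m}.$$
Hence $\mathbb E[1/\beta_t]\le2\sqrt2\,\eta^{-1/2}T^{1/4}t^{-3/4}$. Summing over $t$ gives $\eta\sum_t\mathbb E[1/\beta_t]\le12\sqrt{\eta T}$. In both cases,
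$$\mathsf V\le R/4+1560\,d\sqrt{\eta T}.\tag{6}$$

**Combining the bounds.** By (4), (5) and (6),
$$R/2\le38db+520d^2\Lambda+1560\,d\sqrt{\eta T}.$$
Now $b\le d+\sqrt{\eta T}+\sqrt R$ and $38d\sqrt R\le R/4+1444d^2$. Therefore
$$R/4\le1482d^2+520d^2\Lambda+1598\,d\sqrt{\eta T}.$$
The claim follows from $\Lambda\ge\log2$. ∎

## Appendix D Technical lemmas

### D.1 Proof of Lemma 1

Let $\mathbf 1_c$ indicate that type $c$ is drawn. Given the type and the phases, the pass probability is
$$a^*\rho a=\frac1{|w^c|}\sum_{l,m}\sqrt{w^c_lw^c_m}\ \bar s_ls_m\,\rho_{lm}.$$
We have $\mathbb E[\bar s_ls_m]=\mathbf 1\{l=m\}$. For $i\ne j$, the identities $\mathbb Es_i=\mathbb Es_i^2=0$ give $\mathbb E[\bar s_ls_ms_i\bar s_j]=\mathbf 1\{l=i,\ m=j\}$. Consequently,
$$\mathbb E[\mathbf 1_cY]=\sum_jw^c_j\rho_{jj},\qquad \mathbb E[\mathbf 1_c(1-Y)]=\sum_jw^c_j(1-\rho_{jj}),\tag{7}$$
and, for $i\ne j$,
$$\mathbb E[\mathbf 1_cYs_i\bar s_j]=\sqrt{w^c_iw^c_j}\,\rho_{ij},\qquad \mathbb E[\mathbf 1_cs_i\bar s_j]=0.\tag{8}$$

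*Means.* Summing (7) over types gives $\mathbb E[1-Y]=\sum_j\mu_j(1-\rho_{jj})=\ell$.

Each entry of $B$ is written by exactly one type. By (7), $\mathbb EB_{jj}=\mu_j(1-\rho_{jj})$. For $i<j$ with $i\le k$, (8) gives
$$\mathbb EB_{ij}=-4\mu_i^{-1/2}\sqrt{\frac{\mu_i}4\cdot\frac{\mu_i\mu_j}4}\ \rho_{ij}=-\sqrt{\mu_i\mu_j}\,\rho_{ij}.$$
For $k<i<j$, the block type gives the same value. Thus $\mathbb EB=W^{1/2}(I-\rho)W^{1/2}$.

*Uniform bound.* The quantity $\|B\|_F^2$ is at most $4$ for a diagonal type, $32d/\mu_i$ for row $i$, and $16d^2$ for the block. Since $\mu_i\ge1/d$ for $i\le k$, all three are at most $32d^2$.

*Second moment.* Put $\tau=1-\rho_{11}=\sum_{j\ge2}\rho_{jj}$. We can write $\ell=\sum_j\rho_{jj}(1-\mu_j)$, and $\mu_j\le1/2$ for $j\ge2$. Hence $\tau\le2\ell$. We bound the contribution of each type to $\mathbb E\|B\|_F^2$ using (7).

- The diagonal types contribute $\sum_j\mu_j^2(1-\rho_{jj})/p_j\le2\ell$.
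- Row $1$ returns zero unless $Y=0$. It contributes at most
$$\frac{32d}{\mu_1}\cdot\frac{\mu_1}4\Big(1-\rho_{11}+\sum_{j>1}\mu_j(1-\rho_{jj})\Big)\le8d(\tau+\ell)\le24d\ell .$$
- Rows $2,\dots,k$ return zero unless $Y=1$. Since $\mu_j\le\mu_i$ for $j>i$, they contribute at most
$$\sum_{i=2}^k\frac{32d}{\mu_i}\cdot\frac{\mu_i}4\Big(\rho_{ii}+\sum_{j>i}\mu_j\rho_{jj}\Big)\le8d\sum_{i=2}^k(\rho_{ii}+\mu_i\tau)\le16d\tau\le32d\ell .$$
- The block returns zero unless $Y=1$. Since $\mu_j<1/d$ for $j>k$, it contributes at most
$$16d^2\cdot\frac14\sum_{j>k}\mu_j\rho_{jj}\le4d\tau\le8d\ell .$$

The total is at most $(64d+2)\ell\le65d\ell$. ∎

### D.2 Proof of Lemma 2

Put $\beta'=\beta+\delta$. As in (1), $A=\beta W^{-1}-\nu I$ for some real $\nu$. For $V\in\mathcal W$, let $X=W^{-1/2}VW^{-1/2}$. Since $V$ and $W$ both have trace one,
$$\langle A,V-W\rangle=\beta(\operatorname{tr}X-d),\qquad \Phi(V)=\Phi(W)-\log\det X .$$
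The new objective at $V$, minus $F(A,\beta)$, therefore equals
$$\langle\beta I+B,X\rangle-\beta'\log\det X-\beta d+\delta\Phi(W).$$
The matrix $\beta I+B$ is positive definite. Over all $X\succ0$, this convex expression is minimized at $X=\beta'(\beta I+B)^{-1}$. With $D=B-\delta I$, the minimum is
$$\delta d+\beta'\log\det(I+D/\beta')+\delta\Phi(W).$$

The eigenvalues of $D$ have absolute value at most $7d\le\beta'/2$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the minimum is at least
$$\operatorname{tr}B-\|D\|_F^2/\beta'+\delta\Phi(W).$$
To finish, use $\|D\|_F^2\le2\|B\|_F^2+2d\delta^2$, $\beta'\ge\beta$ and $2d\delta^2/\beta\le\delta$. ∎

### D.3 Proof of Lemma 3

Let $\psi$ be a top unit eigenvector of $\rho$. Given $W\in\mathcal W$, put $\theta=\min\{1,\gamma/r(W)\}$, with $\theta=1$ if $r(W)=0$. Let
$$V=(1-\theta)\psi\psi^*+\theta W .$$
Then $V\in\mathcal W$ and $r(V)=\theta r(W)\le\gamma$. Since $V\succeq\theta W$,
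$$\Phi(V)\le\Phi(W)+d\log(1/\theta)=\Phi(W)+d\log_+(r(W)/\gamma).$$
In particular, the set $\{V\in\mathcal W:r(V)\le\gamma\}$ is nonempty. The sublevel sets of $\Phi$ are compact, so $\Phi$ has a minimizer $U$ on this set. This $U$ satisfies $\Phi(U)\le\Phi(V)$ for every $V$ constructed above. ∎

## Appendix E Lower bounds on the dependence on dimension, noise and horizon

### E.1 Proof of Lemma 4

View the unit sphere of $\mathbb C^d$ as $S^{2d-1}\subset\mathbb R^{2d}$, with spherical gradient $\nabla$ and Laplacian $\Delta$. For a unit vector $a$, the function $f(\psi)=|a^*\psi|^2$ is the quadratic form of a real orthogonal projector $\Pi$ of rank two. Its spherical gradient is $2\Pi\psi-2f\psi$. Moreover, $f-1/d$ is a spherical harmonic of degree two, so its Laplace eigenvalue is $-4d$. Thus
$$\|\nabla f\|^2=4f(1-f),\qquad -\Delta f=4(df-1).\tag{9}$$

**Integration by parts.** Condition on the learner's random seed, which is independent of $\psi$. Each $a_s$ is then a function of the earlier outcomes. Let $f_s(\psi)=|a_s^*\psi|^2$. Derivatives in $\psi$ are taken with the outcomes held fixed. Under (2), the pass probability $q_s$ in round $s$ satisfies
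$$q_s=\frac{\eta_s}{d-1}+g_sf_s,\qquad 1-q_s=\eta_s+g_s(1-f_s).$$

The probability $P_\psi(y)$ of an outcome string $y\in\{0,1\}^{t-1}$ is a polynomial in the real coordinates of $\psi$. Only finitely many probes can occur. Hence, for almost every $\psi$, all the $q_s$ lie in $(0,1)$. For such $\psi$ we have $\nabla P_\psi(y)=P_\psi(y)\,S$, where
$$S=\sum_{s<t}\frac{y_s-q_s}{q_s(1-q_s)}\,\nabla q_s .$$

For each $y$, Green's identity on the sphere gives
$$\int P_\psi(y)\,(-\Delta f_t)\,d\psi=\int\nabla f_t\cdot\nabla P_\psi(y)\,d\psi .$$
Sum over $y$ and average over the seed. With $x=\mathbb E[1-f_t]$, equation (9) gives
$$4(d-1-dx)=\mathbb E[\nabla f_t\cdot S].\tag{10}$$

**Bounding the information.** Given $\psi$ and the seed, the terms of $S$ are martingale differences. By (9) and $q_s\ge g_sf_s$,
$$\mathbb E\|S\|^2=\sum_{s<t}\mathbb E\frac{4g_s^2f_s(1-f_s)}{q_s(1-q_s)}\le4\sum_{s<t}\mathbb E\frac{g_s(1-f_s)}{\eta_s+g_s(1-f_s)}\le4K_t .$$
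Also $\mathbb E\|\nabla f_t\|^2\le4x$. The Cauchy–Schwarz inequality applied to (10) gives $(d-1-dx)^2\le xK_t$.

The left side is at least $(d-1)^2-2d^2x$. Hence $x\ge(d-1)^2/(2d^2+K_t)$, and $\bar r_t=g_tx$. ∎

### E.2 Proof of Theorem 3

Let $\bar R=\sum_{t\le T}\bar r_t$. This is the regret under (2) averaged over $\psi$, so some $\psi$ has regret at least $\bar R$. Since $g_t\ge1/2$ and $d-1\ge d/2$, Lemma 4 implies
$$\bar r_t\ge\frac{d^2/8}{2d^2+K_t}.\tag{11}$$

**(a) Pure states.** Take $\eta_t=0$, so that $g_t=1$ and $K_t=t-1$. Lemma 4 gives
$$\bar R\ge\sum_{t=1}^T\frac{(d-1)^2}{2d^2+t-1}\ge(d-1)^2\log\Big(1+\frac T{2d^2}\Big).$$
The second inequality in (a) follows from $d-1\ge d/2$ and $\log(1+y/2)\ge\frac12\log(1+y)$.

**(b) Fixed noise.** The case $\eta=0$ is trivial. Otherwise take $\eta_t=\eta/4$. Then $K_t\le4\bar R/\eta$, and (11) gives
$$\bar R\,\big(2d^2+4\bar R/\eta\big)\ge d^2T/8 .$$
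One of the two terms on the left is at least $d^2T/16$. Hence $\bar R\ge T/32$ or $\bar R\ge d\sqrt{\eta T}/8$.

**(c) Decaying noise.** Put $h=\log(T/L_0)>0$ and $b=L_0/(2h)$. Take
$$\eta_t=\int_{t-1}^t\frac{b}{v+4b}\,dv\ \le\ \frac14 .$$
Then $L=\sum_t\eta_t=bH$, where
$$H=\log\Big(1+\frac T{4b}\Big)=\log\Big(1+\frac{he^h}2\Big).$$
Since $1+he^h/2\le e^{2h}$, we have $H\le2h$, and so $L\le L_0$. Since $1+he^h\ge e^h$, we also have $H\ge\frac12\log(1+he^h)\ge h/2$.

Let $\alpha_t=\eta_t/\sqrt b$. By Jensen's inequality, for every integer $s\ge0$,
$$\sum_{t>s}\alpha_t^2\le\int_s^\infty\frac{b}{(v+4b)^2}\,dv=\frac{b}{s+4b}.$$
The right side equals $1/4$ for $s=0$ and is at most $\eta_s$ for $s\ge1$. Using $K_t\le\sum_{s<t}\bar r_s/\eta_s$ and exchanging the order of summation,
$$\sum_t\alpha_t^2(2d^2+K_t)\le\frac{d^2}2+\bar R .$$

For $c,z>0$ and real $\alpha$, we have $c/z\ge2\sqrt c\,\alpha-\alpha^2z$. Apply this to (11) with $c=d^2/8$ and $\alpha=\alpha_t$, and sum over $t$. Since $\sum_t\alpha_t=\sqrt b\,H$,
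$$\bar R\ge\frac{2d}{\sqrt8}\sqrt b\,H-\frac{d^2}2-\bar R .$$
Substituting $b=L_0/(2h)$ and $H\ge h/2$ gives
$$\bar R\ge\frac d8\sqrt{L_0h}-\frac{d^2}4 .\qquad∎$$
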